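# Breaking the $\sqrt T$ Barrier on Average: The $T^{1/3}$ Law for Stochastic Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far stochastic contexts reduce the regret of $K$-armed contextual linear bandits when nothing is assumed about their distribution beyond boundedness. Ghosh and Sankararaman (2022) proposed that shifting the rewards by an $\varepsilon$-accurate estimate of the parameter reduces the regret from $\sqrt T$ to $\varepsilon\sqrt T$, and deduced an instance-independent polylogarithmic bound. Both statements fail for worst-case parameters. We prove that the first is true on average over the parameter, for every context distribution. Consequently, for fixed $K$, one simple algorithm has average (Bayesian) regret $\tilde{\mathcal O}(T^{1/3})$ under every context distribution, with no margin, gap or diversity condition. The exponent is optimal, already for one fixed distribution with two arms in the plane. If the contexts arrive in adversarial order, the optimal rates become $\sqrt{\varepsilon T}$ and $T^{2/5}$. The main tool is a Ramsey-type extension of the eluder dimension argument, applied along a segment in parameter space.

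## 1 INTRODUCTION

In a contextual linear bandit, a learner sees $K$ vectors in $\mathbb R^d$ at each of $T$ rounds. It selects one and observes a noisy value of its inner product with an unknown parameter $\theta$. With adversarial contexts the optimal regret is of order $\sqrt T$, up to logarithms (Chu et al., 2011). In many applications the contexts are instead drawn independently from a population, and one hopes to do better.

Ghosh and Sankararaman (2022) suggested a mechanism for this. First obtain an estimate $\Gamma$ with $\|\Gamma-\theta\|\le\varepsilon$. Then subtract its predictions from the rewards, so that the remaining parameter has norm at most $\varepsilon$, and aim for regret $\varepsilon\sqrt T$. We call this the *shift principle*. They iterate it to claim polylogarithmic regret uniformly in $\theta$.

No such uniform bound exists, even for their example of uniformly distributed contexts (Proposition 7.3). However, the counterexample uses a very special pair of parameters, and it says nothing about the others. This leaves the following question.

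> *How far below $\sqrt T$ do stochastic contexts take us for typical parameters, if their distribution is arbitrary?*

We answer it for the regret averaged over the unit ball of parameters. The table gives the optimal rates for fixed $d$ and $K$, up to logarithms. The first column assumes $\varepsilon\ge4T^{-1/3}$, and the entry $T^{2/5}$ assumes that the early contexts span $\mathbb R^d$ in the sense of Theorem 5.5.

| Parameter and contexts | Given an $\varepsilon$-accurate estimate | From scratch |
|---|---|---|
| worst case, i.i.d. | $\sqrt T$ | $\sqrt T$ |
| average, adversarial order | $\sqrt{\varepsilon T}$ | $T^{2/5}$ |
| average, i.i.d. | $\varepsilon\sqrt T$ | $T^{1/3}$ |

Thus the shift principle is correct on average, and it does need stochastic contexts.

### 1.1 Our Contributions

**1.1.1 Algorithmic.** We show that $T^{1/3}$ rounds of uniform play followed by optimism have average regret $\tilde{\mathcal O}(T^{1/3})$ for every context distribution. The algorithm uses neither the distribution nor a prior. For fixed $K$ the bound is polynomial in $d$. With a longer warm-up, the regret is $\tilde{\mathcal O}((T/\delta^2)^{1/3})$ outside a fraction $\delta$ of the parameters. Hence the $\sqrt T$ barrier breaks once polynomially more than a $T^{-1/4}$ fraction of the parameters is excluded.

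**1.1.2 Technical novelty.** A random parameter is within $\varepsilon$ of a tie between two arms with probability $\mathcal O(\varepsilon)$. This gives only $\sqrt{\varepsilon T}$, because the learner's uncertainty depends on the parameter and could be largest exactly at the ties. For sorted contexts this really happens. We prove that it cannot happen for i.i.d. contexts (Lemma 6.1). The proof bounds the length of an eluder sequence in which each observation may be revised a limited number of times (Lemma 6.2).

**1.1.3 Lower bounds.** We match every rate in the table, as well as the dependence on $\delta$. Our constant in the shift principle is exponential in $K$, and we show that this is unavoidable.

## 2 RELATED WORK

**Stochastic contexts.** Worst-case regret is well understood, both for adversarial contexts (Abbasi-Yadkori et al., 2011; Li et al., 2019) and for i.i.d. contexts (Hanna et al., 2023). Logarithmic or polylogarithmic rates are known under margin and covariance conditions (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Song and Zhou, 2022), for regular densities (Kim and Oh, 2024), and asymptotically for finitely many contexts (Hao et al., 2020). We impose none of these conditions.

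**Bayesian regret.** The standard general bound is $\tilde{\mathcal O}(\sqrt T)$ (Russo and Van Roy, 2014). It is tight when the arms fill a sphere (Rusmevichientong and Tsitsiklis, 2010), so the number of arms matters. The closest work is that of Raghavan et al. (2018, 2023). They prove a $\tilde{\mathcal O}(T^{1/3})$ Bayesian bound for LinUCB when each context vector receives an independent Gaussian perturbation, and they use the perturbation to count rounds with a small gap. We reach the same exponent for arbitrary distributions and show that it is optimal there. Our simpler bound, Theorem 5.5, adapts their counting idea.

**Shifts and hints.** The shift principle, and the idea of applying it over successive epochs, are due to Ghosh and Sankararaman (2022). Cutkosky et al. (2022) study a hint about the best action in a linear bandit. The base case of Lemma 6.2 is the linear eluder dimension bound of Russo and Van Roy (2013). The block argument and the sample-and-delete step that we combine with it are standard devices in combinatorics.

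## 3 PROBLEM SETUP

Let $K\ge2$ and $2\le d\le T$. Write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, and $\|x\|_A^2=x^\top Ax$. At round $t$ the learner sees $\beta_t=(\beta_{1,t},\dots,\beta_{K,t})\in\mathbb B^K$. We identify arms with these vectors. The learner selects an arm $X_t$ and observes
$$Y_t=\langle X_t,\theta\rangle+\xi_t,\qquad \theta\in\mathbb B .$$
The noise is $1$-sub-Gaussian given the past, $\beta_t$ and $X_t$. In the lower bounds it is i.i.d. standard Gaussian. The letters $c,C$ denote positive universal constants that may change from line to line.

**Stochastic assumptions.** Each $\beta_t$ is drawn from an unknown law $P$ on $\mathbb B^K$, independently of the past. The arms within a round may be dependent. Let $\mathcal S$ be the range of $\frac1K\sum_i\mathbb E[\beta_{i,t}\beta_{i,t}^\top]$, and let $\rho\in(0,1]$ be the smallest *nonzero* eigenvalue of this matrix. It exists unless all arms vanish. We also consider *fixed sequences* of contexts, chosen in advance without knowledge of $\theta$.

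**Hints.** A hint of accuracy $\varepsilon\in(0,1]$ is a random vector $\Gamma$, revealed before the first round, with $\|\Gamma-\theta\|\le\varepsilon$. Its law may depend measurably on $\theta$ in any way.

**Performance metric.** Let $x_\theta(\beta)$ be the arm that maximizes $\langle\cdot,\theta\rangle$, with ties broken by smallest index. The gap of an arm $x$ is $\Delta_\theta(x)=\langle x_\theta(\beta)-x,\theta\rangle$. With $\nu$ the uniform distribution on $\mathbb B$, put
$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(X_t),\qquad \bar R_T=\int R_T(\theta)\,\nu(d\theta).$$
Any prior with density at most $L$ with respect to $\nu$ has Bayesian regret at most $L\bar R_T$.

We also write $\Sigma_\theta=\mathbb E_{\beta\sim P}[x_\theta(\beta)x_\theta(\beta)^\top]$, which may be singular. We will use that the one- and two-dimensional marginals of $\nu$ have densities at most $\sqrt d$ and $d/(2\pi)$ respectively.

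## 4 Warm-Started Shifted OFUL (`WS-OFUL`)

The algorithm is OFUL (Abbasi-Yadkori et al., 2011) with a shift, a warm-up and a doubled confidence width. Put $\gamma=1+\sqrt{2\log T+d\log(1+T)}$.

> **Algorithm 1: `WS-OFUL`**
>
> **Input:** horizon $T$, shift $\Gamma$, regularizer $\lambda\ge1$, warm-up length $T_1$.
>
> After each round $t\ge0$, maintain
> $$V_t=\lambda I+\sum_{s\le t}X_sX_s^\top,\qquad \hat\theta_t=\Gamma+V_t^{-1}\sum_{s\le t}X_s\big(Y_s-\langle X_s,\Gamma\rangle\big).$$
>
> **First phase** ($t\le T_1$): play a uniformly random arm.
>
> **Second phase** ($t>T_1$): play an arm $x$ that maximizes $\langle x,\hat\theta_{t-1}\rangle+2\gamma\|x\|_{V_{t-1}^{-1}}$.

With a hint we take $\lambda=\varepsilon^{-2}$ and $T_1=0$. Without one we take $\Gamma=0$ and $\lambda=1$. In both cases $\lambda\|\theta-\Gamma\|^2\le1$. Unlike Ghosh and Sankararaman (2022), we add the shift back before comparing arms. This is necessary because $\theta$ and $\theta-\Gamma$ can prefer different arms.

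## 5 Regret Guarantee for `WS-OFUL`

Define $\mathsf\Lambda=(Cd\log T)^{K/2+3}$, with $C$ a large universal constant.

**Theorem 5.1.** *For every context distribution $P$, Algorithm 1 satisfies the following.*

*(a) With a hint of accuracy $\varepsilon$,*
$$\bar R_T\le C+\mathsf\Lambda\,\varepsilon\sqrt T .$$

*(b) Without a hint, and with $T_1=\lceil T^{1/3}\rceil$,*
$$\bar R_T\le\mathsf\Lambda\,\rho^{-1/2}\,T^{1/3}.$$

*(c) Let $T^{-1/4}\le\delta\le1$. Without a hint, and with $T_1=\lceil(T/\delta^2)^{1/3}\rceil$,*
$$\nu\Big\{\theta:\ R_T(\theta)>\mathsf\Lambda\,\rho^{-1/2}(T/\delta^2)^{1/3}\Big\}\le\delta .$$

*In all three cases, $R_T(\theta)\le Cd\sqrt T\log T$ for every $\theta\in\mathbb B$.*

The results of this section are proved in Appendix A.

**Remark 5.2.** The constant $\rho$ measures only what uniform exploration can learn. We do not assume that good arms are informative, and $\Sigma_\theta$ may be singular on a large set of parameters.

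**Remark 5.3.** For fixed $K$, the factor $\mathsf\Lambda$ is polynomial in $d$ and $\log T$. By Proposition 7.2, part (a) is false with any factor that is polynomial in $d$, $K$ and independent of $T$. Theorem 5.5 gives a weaker rate that is polynomial in $K$.

### 5.1 Special Case: Independent Arms

Ghosh and Sankararaman (2022) assume that the arms within a round are independent and have nondegenerate covariance. Then every policy keeps improving its estimate, and the shift principle can be iterated. For i.i.d. rounds this gives the averaged form of their claim.

**Corollary 5.4.** *Suppose that the $K$ arms are independent under $P$, with $\mathbb E[\beta_{i,t}\beta_{i,t}^\top]\succeq\rho_{\min}I$. Without a hint, and with $T_1=0$,*
$$\bar R_T\le\mathsf\Lambda\,(2/\rho_{\min})^{(K+1)/2}\log T .$$

### 5.2 Contexts in Adversarial Order

**Theorem 5.5.** *Let $\mathsf\Lambda'=K(Cd\log T)^2$ and consider any fixed sequence of contexts. With a hint of accuracy $\varepsilon$,*
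$$\bar R_T\le C+\mathsf\Lambda'\sqrt{\varepsilon T}.$$
*Without a hint, take $T_1=\lceil T^{2/5}\rceil$. If $\frac1{KT_1}\sum_{t\le T_1}\sum_i\beta_{i,t}\beta_{i,t}^\top\succeq\rho I$, then*
$$\bar R_T\le\mathsf\Lambda'\rho^{-1/4}\,T^{2/5}.$$
*Both bounds also hold for i.i.d. contexts, with $\rho$ as in Section 3.*

### 5.3 Proof Sketch

We suppress factors that depend on $d$, $K$, $\rho$ and $\log T$.

*Regret in one round.* The chosen arm is optimal for an optimistic parameter $\theta+v$, and the hint gives $\|v\|\lesssim\varepsilon$. After $n$ optimistic rounds we also have $\|v\|_{\Sigma_\theta}\lesssim n^{-1/2}$, since the rewards of optimal arms have been learned.

*Regret in one epoch.* Lemma 6.1 bounds the average regret per round by the *product* of these two errors. Rounds $n$ to $2n$ therefore cost $\varepsilon\sqrt n$, and the total is $\varepsilon\sqrt T$.

*Choice of $T_1$.* A warm-up gives accuracy $T_1^{-1/2}$ at cost $T_1$. Balancing $T_1+\sqrt{T/T_1}$ gives $T^{1/3}$.

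## 6 The Averaged Shift Inequality

The following statement involves no algorithm. Suppose that for each $\theta\in\mathbb B$ we have a law $\mathbb P_\theta$, measurable in $\theta$, of a triple $(\beta,b,v)$. Here $\beta\sim P$, $b$ is an arm of $\beta$, and $v\in\mathbb R^d$. Both $b$ and $v$ may depend on $\beta$. Put
$$a=x_\theta(\beta),\qquad W=\langle b-a,v\rangle .$$

**Lemma 6.1.** *Let $\varepsilon,\sigma>0$. Suppose that for every $\theta\in\mathbb B$:*

1. *$\langle b-a,\theta+v\rangle\ge0$ almost surely, that is, $\Delta_\theta(b)\le W$;*
2. *$\|v\|\le\varepsilon$ and $\|v\|_{\Sigma_\theta}\le\sigma$ almost surely;*
3. *$\mathbb E_\theta W^2\le\sigma^2$.*

*Then for every $w>0$,*
$$w\int\mathbb P_\theta(w<W\le2w)\,\nu(d\theta)\le CK^{5/2}d\,\big[Cd\log(2+\varepsilon/w)\big]^{(K-1)/2}\,\varepsilon\sigma .$$

The combinatorial ingredient is the next lemma. A *run* of a sequence is a maximal block of consecutive equal terms.

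**Lemma 6.2 (Eluder sequences with revisions).** *Let $\varepsilon,\eta>0$ and $j\ge1$. Let $v_1,\dots,v_n\in\mathbb R^d$ have norm at most $\varepsilon$, and let $c_{k,l}\in\mathbb B$ for $1\le k<l\le n$. Suppose that*
$$|\langle c_{k,l},v_k\rangle|\ge\eta\quad\text{for all }k<l,\qquad\quad\sum_{k<l}\langle c_{k,l},v_l\rangle^2\le\eta^2\quad\text{for all }l,$$
*and that each row $(c_{k,l})_{l>k}$ has at most $j$ runs. Then $n<M^j$, where $M=\lceil Cd\log(2+\varepsilon/\eta)\rceil$.*

### 6.1 Proof Sketch

Both lemmas are proved in Appendix B. Suppose that errors of size $w$ are frequent. We find a short segment of parameters on which they are frequent, and sample independent errors $(\theta_k,\beta_k,v_k)$ along it. Let $c_{k,l}$ be the arm of the $k$-th context that is optimal at the $l$-th parameter.

The error at $\theta_k$ is caused by a nearby tie. On one side of this tie, the optimal arms of $\beta_k$ have a large inner product with $v_k$. On the other hand, $\beta_k$ is an independent draw from $P$, so $c_{k,l}$ has a small inner product with $v_l$. Each context has only $K$ arms, so each row has few runs. Lemma 6.2 then limits the number of errors.

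## 7 Lower Bounds

The algorithms in this section may know the context distribution, or the whole fixed sequence. The proofs are in Appendix C.

**Theorem 7.1.** *Let $d=K=2$ and $T\ge C$.*

*(a) Let $U$ be uniform on $(0,1]$, and let $P$ offer the two arms $0$ and $2^{-\lfloor1/U\rfloor}(-U,1)$. Every algorithm has $\bar R_T\ge c\,T^{1/3}/\log^4T$.*

*(b) For $T^{-1/4}\le\delta\le1$ there is a law $P$ with $\rho\ge c$ under which every algorithm has $R_T(\theta)\ge c(T/\delta^2)^{1/3}$ on a set of measure at least $\delta/200$. Taking $\delta=1$ gives $\bar R_T\ge cT^{1/3}$.*

*(c) For $4T^{-1/2}\le\varepsilon\le1$ there are a law $P$ and a hint of accuracy $\varepsilon$ for which every algorithm has $\bar R_T\ge c\,\varepsilon\sqrt T$.*

*(d) There is a fixed sequence, satisfying the condition of Theorem 5.5 with $\rho\ge c$, on which every algorithm has $\bar R_T\ge cT^{2/5}$. For $4T^{-1/3}\le\varepsilon\le1$ there are a fixed sequence and a hint of accuracy $\varepsilon$ for which every algorithm has $\bar R_T\ge c\sqrt{\varepsilon T}$.*

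The distribution in (a) does not depend on $T$. In (d), drawing the contexts at random from the same list would bring the regret down to $\tilde{\mathcal O}(T^{1/3})$, by Theorem 5.1.

**Proposition 7.2.** *Let $d=K\ge3$, let $T$ be sufficiently large in terms of $K$, and let $\varepsilon=T^{-1/4}$. There are a law $P$ and a hint of accuracy $\varepsilon$ for which every algorithm has*
$$\bar R_T\ge c\,K^{-1}2^{K/2}\,\varepsilon\sqrt T .$$

Finally, some parameters must be excluded or averaged out, whatever the distribution.

**Proposition 7.3.** *Fix $P$ and a unit vector $e$ such that $\zeta=\mathbb E[\max_i\langle\beta_{i,t},e\rangle-\min_i\langle\beta_{i,t},e\rangle]>0$. Let $T\ge250/\zeta^2$. For every algorithm, one of $\theta=\pm e/\sqrt T$ satisfies*
$$\mathbb P_\theta\Big(\sum_{t\le T}\Delta_\theta(X_t)\ge\zeta\sqrt T/4\Big)\ge1/40 .$$

**Remark 7.4.** This is a standard two-point argument. The vector $\Gamma=0$ is a hint of accuracy $T^{-1/2}$ for both parameters, so the shift principle fails pointwise. Now take two independent arms uniform on $[-d^{-1/2},d^{-1/2}]^d$, with $d=\lceil\log^2T\rceil$ and $e=e_1$. Then $\zeta=2/(3\sqrt d)$, which contradicts Theorem 5.1 of Ghosh and Sankararaman (2022, arXiv version of May 2022) and its corollary. One error is in their anti-concentration lemma. It bounds $\mathbb P(|\langle\theta,\beta_1-\beta_2\rangle|\le x)$ from above by $\mathbb P(\|\beta_1-\beta_2\|\le x)$, whereas Cauchy–Schwarz gives the reverse inequality.

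## 8 Conclusion and Future Work

For a fixed number of arms, the optimal exponent of the average regret over all stochastic contextual linear bandits is $1/3$. It rises to $2/5$ when the contexts are ordered adversarially, and to $1/2$ when the parameter is chosen adversarially. We have not optimized the dependence on $d$, $\rho$ or $\log T$. When $K$ grows with $T$, the best rate with a prefactor polynomial in $d$ and $K$ lies between $T^{1/3}$ and $T^{2/5}$, and we leave it open.

---

# Supplementary Material

## A Proofs of the Regret Guarantees

We use three known facts. The first two are from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11), applied to the parameter $\theta-\Gamma$.

- **(F1)** With probability at least $1-1/T$, $\|\hat\theta_t-\theta\|_{V_t}\le\gamma$ for all $0\le t\le T$.
- **(F2)** Always, $\sum_{t\le T}\|X_t\|_{V_{t-1}^{-1}}^2\le2d\log(1+T)\le2\gamma^2$.
- **(F3)** (Tropp, 2011, Theorem 3.1.) Suppose that the conditional expectations of $X_1X_1^\top,\dots,X_nX_n^\top$, each given the preceding rounds, sum to at least $mI$ on $\mathcal S$. Then $\sum_{t\le n}X_tX_t^\top\succeq\frac m2I$ on $\mathcal S$ with probability at least $1-de^{-m/8}$.

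Since $\lambda\ge1$ and $d\le T$, the hypothesis of (F3) implies that with probability at least $1-1/T$,
$$V_n\succeq\max\Big\{1,\frac m{16\log T}\Big\}I\quad\text{on }\mathcal S. \tag{1}$$
For fixed sequences we take $\mathcal S=\mathbb R^d$. From now on we number the second-phase rounds $t=1,\dots,T'$, so that $V_0$ and $\hat\theta_0$ refer to the end of the warm-up.

**Regret in one round.** Work on the event in (F1), and write $V=V_{t-1}$, $a=x_\theta(\beta_t)$ and $b=X_t$. Comparing the optimistic values of $a$ and $b$ gives
$$\langle a,\theta\rangle+\gamma\|a\|_{V^{-1}}\le\langle b,\theta\rangle+3\gamma\|b\|_{V^{-1}} .$$
Hence
$$\Delta_\theta(b)\le3\gamma\|b\|_{V^{-1}},\qquad\|a\|_{V^{-1}}\le3\|b\|_{V^{-1}}. \tag{2}$$
By (F2) and Cauchy–Schwarz, $R_T(\theta)\le2T_1+2+5\gamma^2\sqrt T$. This proves the last sentence of Theorem 5.1, since $T_1\le\lceil\sqrt T\rceil$ there.

Let $\tilde\theta$ maximize $\langle b,\cdot\rangle$ over $\{\theta':\|\theta'-\hat\theta_{t-1}\|_V\le2\gamma\}$. Then $b$ is optimal for $\tilde\theta$. Let $v_t$ be the orthogonal projection of $\tilde\theta-\theta$ onto $\mathcal S$. All arms lie in $\mathcal S$, and $V$ leaves $\mathcal S$ and $\mathcal S^\perp$ invariant. Using (2) for the last inequality, we get
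$$\langle b-a,\theta+v_t\rangle\ge0,\qquad\|v_t\|_V\le3\gamma,\qquad0\le\langle b-a,v_t\rangle\le12\gamma\|b\|_{V^{-1}}. \tag{3}$$

**The optimal arms are learned.** Now let the contexts be i.i.d. The variable $Z_t=\|x_\theta(\beta_t)\|_{V_{t-1}^{-1}}^2$ lies in $[0,1]$. Its conditional mean is $m_t=\operatorname{tr}(\Sigma_\theta V_{t-1}^{-1})$, which is nonincreasing in $t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(m_s/2-Z_s)$ is a supermartingale. So with probability at least $1-1/T$,
$$\sum_{t\le T'}m_t\le2\sum_{t\le T'}Z_t+2\log T .$$
On the event in (F1), the right side is at most $37\gamma^2$, by (2) and (F2). Then $m_t\le37\gamma^2/t$ for all $t$, and
$$\|v_t\|_{\Sigma_\theta}^2\le m_t\|v_t\|_{V_{t-1}}^2\le333\gamma^4/t. \tag{4}$$

**Regret in one epoch.** Let $n\le T'$ be a power of two. Suppose that $\mu_n\ge1$ is such that, for every $\theta$, we have $V_{n-1}\succeq\mu_nI$ on $\mathcal S$ with probability at least $1-1/T$. Let $\mathcal E$ be the event that this holds together with (F1) and (4). Its probability is at least $1-3/T$.

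Draw $t$ uniformly from $\{n,\dots,2n-1\}$, independently of everything else, and let $\beta=\beta_t$. If $t>T'$, use a fresh context. In either case $\beta\sim P$. Set $(b,v)=(X_t,v_t)$ if $\mathcal E$ holds and $t\le T'$, and $(b,v)=(x_\theta(\beta),0)$ otherwise.

By (3), (4) and (F2), the hypotheses of Lemma 6.1 hold with $3\gamma/\sqrt{\mu_n}$ in place of $\varepsilon$ and with $\sigma=19\gamma^2/\sqrt n$. In particular, $\mathbb E_\theta W^2\le144\gamma^2\cdot2\gamma^2/n\le\sigma^2$.

Gaps are at most $2$, so the expected regret of the epoch is at most $n(6/T+\mathbb E_\theta W)$. As $W\le6\gamma$, this is at most $7n/T+r_n(\theta)$, where
$$r_n(\theta)=n\sum_w2w\,\mathbb P_\theta(w<W\le2w)$$
and $w$ ranges over the $\mathcal O(\log T)$ values $2^i/T\le6\gamma$, $i\ge0$. Lemma 6.1 and $\gamma^2\le Cd\log T$ give
$$\int r_n\,d\nu\le(Cd\log T)^{K/2+2}\sqrt{n/\mu_n}. \tag{5}$$

**Total regret.** With $r=\sum_nr_n\ge0$, we have
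$$R_T(\theta)\le2T_1+14+r(\theta). \tag{6}$$
For Theorem 5.1(a), take $\mu_n=\lambda=\varepsilon^{-2}$ and sum (5) over $n$.

For (b) and (c), apply (1) to the warm-up with $m=\rho T_1$. Then (5) gives
$$\int r\,d\nu\le(Cd\log T)^{K/2+3}\sqrt{T/(\rho T_1)} .$$
Part (b) follows by integrating (6). Part (c) follows from (6) and Markov's inequality applied to $r$. In both cases we enlarge the constant in $\mathsf\Lambda$ to absorb $2T_1+14$. ∎

**Proof of Corollary 5.4.** For a unit vector $u$, the variable $\langle\beta_{i,t},u\rangle^2$ lies in $[0,1]$ and has mean at least $\rho_{\min}$. It is therefore at least $\rho_{\min}/2$ with probability at least $\rho_{\min}/2$. By independence,
$$\mathbb E\min_i\langle\beta_{i,t},u\rangle^2\ge\rho':=(\rho_{\min}/2)^{K+1}.$$
So the conditional expectation of $X_tX_t^\top$ is at least $\rho'I$, whichever arm is chosen. By (1) we may take $\mu_n\ge\rho'n/(32\log T)$. Summing (5) over the $\mathcal O(\log T)$ epochs finishes the proof. ∎

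**Proof of Theorem 5.5.** Suppose that $V_0\succeq\mu I$ on $\mathcal S$ with probability at least $1-1/T$. Let $H_t$ be the set of parameters within distance $3\gamma/\sqrt\mu$ of a hyperplane $(\beta_{i,t}-\beta_{j,t})^\perp$ with $\beta_{i,t}\ne\beta_{j,t}$. Then $\nu(H_t)\le3K^2\gamma\sqrt{d/\mu}$.

Outside an event of probability $2/T$, (3) shows that round $t$ has zero regret unless $\theta\in H_t$. The law of the contexts does not depend on $\theta$. So (2), (F2) and Cauchy–Schwarz give
$$\bar R_T\le2T_1+4+3\gamma\sqrt{2\gamma^2}\,\Big(3TK^2\gamma\sqrt{d/\mu}\Big)^{1/2}.$$
Take $\mu=\varepsilon^{-2}$ with a hint. Without one, use (1) with $m=\rho T_1$. ∎

## B Proof of the Averaged Shift Inequality

### B.1 Proof of Lemma 6.2

The hypotheses are inherited by any subset of the indices. We use induction on $j$.

Let $j=1$, so that $c_{k,l}=c_k$ for $k<n$. Put $U_k=(\eta/\varepsilon)^2I+\sum_{i<k}c_ic_i^\top$. Then $\|v_k\|_{U_k}^2\le2\eta^2$. Since $|\langle c_k,v_k\rangle|\ge\eta$, we get $\|c_k\|_{U_k^{-1}}^2\ge1/2$, and so $\det U_{k+1}\ge\frac32\det U_k$. With $x=(n-1)/d$, the AM–GM inequality for the eigenvalues of $U_n$ yields
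$$(3/2)^x\le1+x\varepsilon^2/\eta^2 .$$
Hence $x\le C\log(2+\varepsilon/\eta)$, and $n<M$ for a suitable constant in $M$.

Let $j\ge2$ and suppose that $n\ge M^j$. Split the first $M^j$ indices into $M$ consecutive blocks of length $M^{j-1}$. By the induction hypothesis, each block contains an index $k$ whose row already has $j$ runs inside that block. This row has no changes left, so it is constant from the end of its block onward. Choose one such index from each block. These $M$ indices satisfy the hypotheses with $j=1$, a contradiction. ∎

### B.2 Proof of Lemma 6.1

Draw $\theta\sim\nu$ and then $(\beta,b,v)\sim\mathbb P_\theta$. Note that $\beta$ is independent of $\theta$. Let $p=\mathbb P(w<W\le2w)$, which we may assume is positive, and put $z=b-a$. On this event $z\neq0$ and
$$0\le-\langle z,\theta\rangle\le W\le\varepsilon\|z\|. \tag{7}$$
A union bound over ordered pairs of arms gives $p\le K^2\sqrt d\,\varepsilon$. Set
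$$\alpha=\frac p{66K^3d^{3/2}\varepsilon},\qquad y_0=4\sqrt d\,\varepsilon,\qquad\eta=\frac w8 .$$
Then $\alpha\sqrt d\le1$.

**Step 1: a common direction.** Let $e$ be uniform on the unit sphere. For fixed $z\ne0$, the Paley–Zygmund inequality and symmetry show that
$$\langle z,e\rangle\ge\frac{\|z\|}{2\sqrt d} \tag{8}$$
with probability at least $3/32>1/11$. We can therefore fix a unit vector $e$ for which (8) and $w<W\le2w$ hold together with probability at least $p/11$.

**Step 2: removing corners.** Consider arms $a',b',c'$ of $\beta$ with $c'\ne a'$. Let $r'$ be the component of $b'-a'$ orthogonal to $c'-a'$. Call $(\theta,\beta)$ a *corner* if, for some such triple,
$$|\langle c'-a',\theta\rangle|\le\alpha\|c'-a'\|\qquad\text{and}\qquad|\langle b'-a',\theta\rangle|<y_0\|r'\|.$$
For a fixed triple this is impossible if $r'=0$. Otherwise it confines a two-dimensional projection of $\theta$ to a parallelogram of area $4\alpha y_0$. The probability of a corner is thus at most
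$$K^3\cdot4\alpha y_0\cdot\frac d{2\pi}\le3K^3d^{3/2}\varepsilon\alpha=\frac p{22}.$$
So with probability at least $p/22$ we have $w<W\le2w$, inequality (8), and no corner. Step 3 takes place on this event.

**Step 3: the error is visible on one side.** Let $0<|y|\le\alpha$, and put $x=x_{\theta+ye}(\beta)$ and $z'=x-a$. Optimality of $a$ and of $x$ gives
$$\langle z',\theta\rangle\le0\le\langle z',\theta+ye\rangle .$$
Hence $|\langle z',\theta\rangle|\le\alpha\|z'\|$ and $y\langle z',e\rangle\ge0$.

Suppose that $z'\ne0$, and write $z=\tau z'+r$ with $r\perp z'$. As there is no corner, $y_0\|r\|\le|\langle z,\theta\rangle|$. By (7) and (8),
$$|\langle r,v\rangle|\le\varepsilon\|r\|\le\frac W4,\qquad|\langle r,e\rangle|\le\|r\|\le\frac{\|z\|}{4\sqrt d}\le\frac{\langle z,e\rangle}2 .$$
It follows that $\tau\langle z',v\rangle\ge\frac34W$ and $0<\tau\langle z',e\rangle\le\frac32\langle z,e\rangle$. Dividing,
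$$\frac{\langle z',v\rangle}{\langle z',e\rangle}\ge\frac W{2\langle z,e\rangle}>0. \tag{9}$$

We draw two conclusions.

- *Let $-\alpha\le y<0$.* Then $\langle z',e\rangle\le0$, so $x\ne b$ by (8). Also $\langle x,v\rangle\le\langle a,v\rangle$, by (9) if $z'\neq0$ and trivially otherwise.
- *Let $y_0\le y\le\alpha$.* The arm $x$ is at least as good as $b$ at $\theta+ye$, and $\langle z',\theta\rangle\le0$. So, by (7) and (8),
$$y\langle z',e\rangle\ge\langle z,\theta+ye\rangle\ge y\langle z,e\rangle-\varepsilon\|z\|\ge\tfrac12y\langle z,e\rangle .$$
Thus $x\ne a$, and (9) gives $\langle x,v\rangle\ge\langle a,v\rangle+W/4$.

Call the outcome *forward* if $\langle a,v\rangle\ge-W/8$, and *backward* otherwise. One of the two types has probability at least $p/44$. Let $\mathcal G$ be that event. Put $\bar e=e$ if it is the forward type, and $\bar e=-e$ otherwise. On $\mathcal G$,
$$|\langle x_{\theta+y\bar e}(\beta),v\rangle|\ge\eta\qquad\text{whenever }y_0\le y\le\alpha. \tag{10}$$
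Moreover, $x_{\theta+y\bar e}(\beta)$ takes at most $K-1$ values on this range, since it avoids $a$ or $b$. The set of parameters at which a given arm is selected is convex, so each value is taken on an interval of $y$.

**Step 4: a segment with many errors.** Put $q(\theta)=\mathbb P_\theta(\mathcal G)$ on $\mathbb B$, and $q=0$ elsewhere. By hypothesis 3, $q\le\sigma^2/w^2$. The function
$$\theta_0\mapsto\frac1\alpha\int_0^\alpha q(\theta_0+y\bar e)\,dy$$
has integral $\mathbb P(\mathcal G)\operatorname{vol}(\mathbb B)$ over $\mathbb R^d$. It vanishes outside a set of volume at most $(1+\alpha\sqrt d)\operatorname{vol}(\mathbb B)\le2\operatorname{vol}(\mathbb B)$. Fix a point $\theta_0$ where it is at least $p/88$.

For a context $\beta$, let $J(\beta)$ be the set of $y$ for which some nonzero difference $z$ of two arms satisfies (8) and $0\le-\langle z,\theta_0+y\bar e\rangle\le\varepsilon\|z\|$. At most $K^2/2$ differences satisfy (8), and each contributes an interval of length at most $y_0/2$. So $J(\beta)$ has length at most $K^2y_0/4$.

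**Step 5: sampling and deleting.** Take
$$N=\left\lceil\frac{\alpha w^2}{36K^2y_0\sigma^2}\right\rceil$$
independent copies of the following experiment. Draw $y_k$ uniformly from $[0,\alpha]$, put $\theta_k=\theta_0+y_k\bar e$, and draw $(\beta_k,b_k,v_k)\sim\mathbb P_{\theta_k}$. Call $k$ *active* if $\mathcal G$ occurs. If $\theta_k\notin\mathbb B$, draw only $\beta_k\sim P$ and call $k$ inactive. Then $\beta_k$ is independent of $y_k$, and by (7) and (8) an active $k$ has $y_k\in J(\beta_k)$.

Delete an active index $l$ if either of the following holds:

- some active $k\ne l$ has $|y_k-y_l|\le y_0$;
- $\displaystyle\sum_{k\ne l,\ k\text{ active}}\langle x_{\theta_l}(\beta_k),v_l\rangle^2>\eta^2$.

Condition on copy $l$, and suppose it is active. Because $q\le\sigma^2/w^2$, the first event has probability at most $(N-1)\frac{2y_0}\alpha\frac{\sigma^2}{w^2}$. For each $k\neq l$, the contribution to the sum has expectation at most
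$$\mathbb E\Big[\mathbf 1\{y_k\in J(\beta_k)\}\,\langle x_{\theta_l}(\beta_k),v_l\rangle^2\Big]\le\frac{K^2y_0}{4\alpha}\|v_l\|_{\Sigma_{\theta_l}}^2\le\frac{K^2y_0\sigma^2}{4\alpha}.$$
By Markov's inequality, $l$ is deleted with probability at most
$$(N-1)(2+16K^2)\frac{y_0\sigma^2}{\alpha w^2}\le\frac12 .$$
Each index is active with probability at least $p/88$. So in some outcome at least $Np/176$ active indices survive.

**Step 6: counting.** List the survivors in increasing order of $y_k$, and set $c_{k,l}=x_{\theta_l}(\beta_k)$ for $k<l$. Here $y_0<y_l-y_k\le\alpha$. By (10), $|\langle c_{k,l},v_k\rangle|\ge\eta$. By Step 3, each row has at most $K-1$ runs. Survival gives $\sum_{k<l}\langle c_{k,l},v_l\rangle^2\le\eta^2$. Lemma 6.2 therefore applies. Substituting the values of $N$, $\alpha$ and $y_0$,
$$\frac{p^2w^2}{CK^5d^2\varepsilon^2\sigma^2}\le\frac{Np}{176}\le\big[Cd\log(2+\varepsilon/w)\big]^{K-1}.$$
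Taking square roots proves the lemma. ∎

## C Proofs of the Lower Bounds

We use the Bretagnolle–Huber inequality $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ and the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Chapters 14 and 15). By the chain rule, the laws of the first $n$ rounds under $\theta$ and $\theta'$ have relative entropy $\mathcal I_n/2$, where
$$\mathcal I_n=\mathbb E_\theta\sum_{t\le n}\langle X_t,\theta'-\theta\rangle^2 .$$

**Lemma C.1.** *Let the contexts be independent across rounds, and put $\zeta_t=\mathbb E\min_i\{\Delta_\theta(\beta_{i,t})+\Delta_{\theta'}(\beta_{i,t})\}$. For every $n\le T$,*
$$R_T(\theta)+R_T(\theta')\ge\tfrac12e^{-\mathcal I_n/2}\sum_{t\le n}\zeta_t .$$

*Proof.* For $t\le n$, the two laws of the history before round $t$ dominate a common measure of mass at least $\frac12e^{-\mathcal I_n/2}$. Given that history, $(\beta_t,X_t)$ has the same law under both parameters, and the two gaps of $X_t$ sum to at least $\zeta_t$ in expectation. ∎

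To use the lemma with a hint, we let $\theta$ and $\theta'$ each produce the hint $(\theta+\theta')/2$ with probability $1/2$. We then argue conditionally on that hint, which costs a factor $1/2$.

### C.1 Proof of Theorem 7.1

Write $\theta=\theta_1(1,y)$, with $\theta_1\in[\frac12,\frac23]$ and $y\in[0,1]$. In these coordinates $\nu$ has density at least $1/(2\pi)$. We compare $\theta$ with $\theta'=\theta_1(1,y+h)$, and write $R$ and $R'$ for the two regrets. When a hint is needed, it is $\theta\pm\frac12\theta_1he_2$ with a fair random sign.

Let the *context $(s,u)$* consist of the arms $0$ and $s(-u,1)$. The second arm has mean reward $s\theta_1(y-u)$, and each play of it adds $(s\theta_1h)^2$ to $\mathcal I_n$. The minimum in the definition of $\zeta_t$ equals
$$s\theta_1\big(\min\{u-y,\ y+h-u\}\big)_+ . \tag{11}$$
For fixed $s$, its integral over $u$ is at least $sh^2/8$.

We call $(\frac14,2)$ and $(\frac14,3)$ the *costly* contexts. Giving each a constant frequency ensures $\rho\ge c$. Their second arms have gap at least $1/8$, so together they contribute at most $h^2R$ to $\mathcal I_n$.

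**Part (a).** Let
$$j=\lceil\tfrac13\log_2T\rceil,\qquad\delta=\frac1{j(j+1)},\qquad h=\frac{2^j}{\sqrt T}.$$
Then $T^{-1/6}\le h\le2T^{-1/6}\le\delta/2$. Take $y\in[\frac1{j+1},\frac1{j+1}+\frac\delta2]$.

Contexts with $u\le1/j$ have $s\le2^{-j}$, so they contribute at most $1$ to $\mathcal I_T$. For $u>1/j$ the second arm has gap at least $s\theta_1\delta/2$. As $s\le1/2$, these contexts contribute at most $h^2R/\delta$. By (11), $\sum_t\zeta_t\ge T2^{-j}h^2/8=h\sqrt T/8$.

Either $R\ge\delta/h^2$, or $\mathcal I_T\le2$ and Lemma C.1 applies. In both cases $R+R'\ge c\delta T^{1/3}$. Integrating over $y$ and $\theta_1$ gives $\bar R_T\ge c\delta^2T^{1/3}\ge cT^{1/3}/\log^4T$.

**Part (b).** Let $h=\frac12(\delta/\sqrt T)^{1/3}$ and $s=1/(h\sqrt T)$. Then $h\le\delta/2$ and $s\le1/2$. Let $P$ give each costly context probability $1/4$, and otherwise produce $(s,u)$ with $u$ uniform on $[0,\delta]$. For $y\in[0,\delta/2]$ we have $\mathcal I_T\le1+h^2R$ and $\sum_t\zeta_t\ge h\sqrt T/(16\delta)$. As before,
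$$R+R'\ge c\min\{h^{-2},\ h\sqrt T/\delta\}\ge c\,(T/\delta^2)^{1/3}.$$
For each $\theta_1$, the set of $y$ with regret at least half of this has length at least $\delta/4$. These parameters have $\nu$-measure at least $\delta/(48\pi)\ge\delta/200$.

**Part (c).** Take $h=\varepsilon/2$ and $s=1/(h\sqrt T)\le1/2$. Let every context be $(s,u)$ with $u$ uniform on $[0,1]$. For $y\le1/2$ we have $\mathcal I_T\le1$ and $\sum_t\zeta_t\ge h\sqrt T/8$. Apply Lemma C.1 with the hint and integrate.

**Part (d).** Put $s=h^{-3/2}T^{-1/2}$. In even rounds $t$ use the context $(s,1-t/T)$. In odd rounds alternate between the two costly contexts. For $y\le1/2$, let $n$ be the last even round with $1-n/T\ge y+h/3$.

In the even rounds up to $n$, the second arm has gap at least $s\theta_1h/3$ under $\theta$. Hence $\mathcal I_n\le(3sh+h^2)R$. At least $Th/12$ of these rounds have $u\in[y+\frac h3,y+\frac{2h}3]$, so (11) gives $\sum_{t\le n}\zeta_t\ge cTsh^2=c\sqrt{hT}$. Since $1/(sh)=\sqrt{hT}$, Lemma C.1 yields
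$$R+R'\ge c\min\{h^{-2},\sqrt{hT}\}.$$
Taking $h=T^{-1/5}$ and integrating proves the first claim.

For the second claim, take $h=\varepsilon/2$, which gives $s\le1/2$. Replace the costly contexts by contexts whose arms are both zero. The term $h^{-2}$ then disappears, and we conclude using the hint. ∎

### C.2 Proof of Proposition 7.2

**The contexts.** Let $J=K-2$, $y=\theta_2/\theta_1$ and $f(u)=e_2-ue_1$, so that $\langle f(u),\theta\rangle=\theta_1(y-u)$. We attach a vector $A_I$ to each dyadic interval $I\subseteq[0,1]$ of depth at most $J$. Set $A_{[0,1]}=0$. If $I$ has depth $j\ge1$ and its parent $I^-$ has midpoint $m$, set
$$A_I=A_{I^-}+\kappa^j\big(\varsigma_If(m)+e_{j+2}\big).$$
Here $\varsigma_I=1$ for a right child and $\varsigma_I=-1$ for a left child, and $\kappa\in(0,1/5]$ is small in terms of $K$. Put $h=\varepsilon/\sqrt d$ and $s=2^{J/2}/(h\sqrt T)$. Both tend to zero as $T\to\infty$.

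To draw a context, take $u$ uniform on $[0,1]$. Let $I_1\supset\dots\supset I_J$ be the dyadic intervals containing $u$, and let $I_1',\dots,I_J'$ be their siblings. The $K$ arms are
$$A_{I_1'},\ \dots,\ A_{I_J'},\qquad A_{I_J},\qquad A_{I_J}+sf(u).$$
They lie in $\mathbb B$ for large $T$.

**The good arms.** Call $\theta$ *central* if $\|\theta\|\le1-\varepsilon$, $\theta_1\ge(2d)^{-1/2}$, and $y$ lies in the middle third of an interval $I^*$ of depth $J$. The angle of $(\theta_1,\theta_2)$ is uniform and independent of its length, and the length exceeds $d^{-1/2}$ with probability at least $1/2$. So central parameters have $\nu$-measure at least $c$ for large $T$.

Fix a central $\theta$. Let $I\ni y$ and $\tilde I$ be disjoint dyadic intervals of depth at most $J$. Suppose that their ancestors first differ at depth $j$, where they are separated by the point $m$. Then
$$\langle A_I-A_{\tilde I},\theta\rangle\ge2\kappa^j\theta_1|y-m|-5\kappa^{j+1},\qquad|y-m|\ge2^{-J}/3 .$$
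For small $\kappa$ this is at least $2g$, where $g>0$ depends only on $K$. The intervals $I_1',\dots,I_J',I_J$ partition $[0,1]$. Thus, for large $T$, an arm with gap less than $g$ is either some $A_I$ with $I\supseteq I^*$, or $A_{I^*}+sf(u)$ with $u\in I^*$.

**The alternative.** Let $I_j^*$ be the depth-$j$ interval containing $I^*$, and put
$$v=e_2-\sum_{j=1}^J\varsigma_{I_j^*}e_{j+2},\qquad\theta'=\theta+\theta_1hv .$$
Then $\|\theta'-\theta\|\le\varepsilon$, and $\theta'$ has ratio $y+h\in I^*$. The vector $v$ is orthogonal to every $A_I$ with $I\supseteq I^*$. Therefore
$$\mathcal I_T\le T2^{-J}(sh)^2+\varepsilon^2R_T(\theta)/g=1+\frac{R_T(\theta)}{g\sqrt T}.$$
For $u\in[y,y+h]$, the two gaps of every arm sum to at least (11), so $\zeta_t\ge s\theta_1h^2/4$.

Use the hint $\theta\pm\frac12\theta_1hv$, with $v$ determined by the depth-$J$ interval containing $y$. If there is no such interval, use the hint $\theta$. For large $T$, Lemma C.1 gives
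$$R_T(\theta)+R_T(\theta')\ge c\min\big\{g\sqrt T,\ 2^{J/2}\theta_1h\sqrt T\big\}\ge c\,d^{-1}2^{J/2}\varepsilon\sqrt T .$$
On central parameters, the map $\theta\mapsto\theta'$ is injective and is piecewise a shear, so it preserves volume. Integrating finishes the proof. ∎

### C.3 Proof of Proposition 7.3

For a given sequence of contexts and actions, let $S_+$ and $S_-$ be the sums of the gaps under $e/\sqrt T$ and $-e/\sqrt T$. Whatever the actions,
$$S_++S_-=\frac1{\sqrt T}\sum_{t\le T}\Big(\max_i\langle\beta_{i,t},e\rangle-\min_i\langle\beta_{i,t},e\rangle\Big).$$
The summands are i.i.d. in $[0,2]$. By Chebyshev's inequality, $S_++S_-<\zeta\sqrt T/2$ with probability at most $4/(\zeta^2T)\le4/250$. The relative entropy between the two experiments is at most $2$. Applying the Bretagnolle–Huber inequality to the event $\{S_+\ge\zeta\sqrt T/4\}$ gives
$$\mathbb P_+\big(S_+\ge\zeta\sqrt T/4\big)+\mathbb P_-\big(S_-\ge\zeta\sqrt T/4\big)\ge\frac{\exp(-2)}2-\frac4{250}\ge\frac1{20}.$$
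One of the two terms is therefore at least $1/40$. ∎
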